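# CONE ENLARGEMENTS WITHOUT A BOUNDED BASE: RANDOM AND JOINT PROPER EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Super efficient points are the minimal points with respect to a conic $\varepsilon$-neighborhood of the ordering cone. If the cone has no bounded base, a compact set may have none. We prove that a closed convex pointed cone in a normed space is normal if and only if every nonempty compact set has a random efficient point that each fixed alternative $\varepsilon$-dominates with probability $O(\varepsilon)$, for all $\varepsilon$ at once and with a constant depending only on the cone. At the price of a larger constant, such points can be placed arbitrarily close to any efficient point. We also determine how many points of a compact set are needed so that no alternative $\varepsilon$-dominates all of them, with $\varepsilon$ independent of the set. The answer is one, two or infinity, and we characterize the cones in each class. The tool for the random case is a weighted asymptotic form of the Caccetta–Häggkvist conjecture, which we prove.

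**Keywords.** Cone enlargements; Directed cycles; Normal cones; Super efficiency; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 46B40, 05C20.

## 1. Introduction

Proper solutions in vector optimization are obtained by enlarging the ordering cone. Since the theorem of Arrow, Barankin and Blackwell [1], a central question has been whether they exist and approximate all efficient solutions. The basic enlargement of a cone $C$ in a normed space $X$ is its conic neighborhood (see [2, 3])
$$C^{(1)\varepsilon}=\{u\in X\mid d(u,C)\le\varepsilon\|u\|\}.$$
We say that $a$ *$\varepsilon$-dominates* $x$ if $x-a\in C^{(1)\varepsilon}\setminus\{0\}$. A point of a set is super efficient in the sense of Borwein and Zhuang [4] exactly when, for some $\varepsilon>0$, no point of the set $\varepsilon$-dominates it. For finitely many criteria this is the properness of Geoffrion [5], with $1/\varepsilon$ in the role of the trade-off bound.

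The existence and density theory of [4] requires a bounded base. So do the recent results on conic neighborhoods in [6], whose separation hypothesis forces one. This excludes the natural cones of $\ell^q$ and $L^q[0,1]$ for $q>1$, and those of $c_0$ and $C[0,1]$; see [7] for a related failure of density in $\ell^2$. Durea [3] observed that, without a bounded base, $C^{(1)\varepsilon}$ has a trivial dual cone, and proposed normality as a substitute for the missing convexity. For normal cones and small $\varepsilon$, he showed that $C^{(1)\varepsilon}$ is pointed and that a sum of two of its unit vectors lies in a slightly larger enlargement. This leads to the question of what existence theory normality can support. The dominance relation now has cycles, and super efficient points can be absent (Example 2.1).

We answer this question by allowing a solution to be a random point or a finite family of points. The main results are the following.

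* The cone $C$ is normal if and only if every nonempty compact set has a random efficient point that each fixed alternative $\varepsilon$-dominates with probability at most $K\varepsilon$, for all $\varepsilon>0$. Here $K$ depends only on $C$. A density theorem holds as well (Theorem 4.2). In $L^q[0,1]$, $1<q<\infty$, the optimal rate is $\varepsilon^{q/(q-1)}$, with optimal asymptotic constant $1$.
* Let $\kappa(C)$ be the least number of points that can be chosen in every nonempty compact set so that no alternative $\varepsilon$-dominates all of them, with $\varepsilon$ independent of the set. Then $\kappa(C)=1$ if $C$ has a bounded base, $\kappa(C)=2$ if it has none but satisfies a lower $q$-estimate for some finite $q$, and $\kappa(C)=\infty$ otherwise (Theorem 5.2).
* For $m$ criteria, the best trade-off bound that can be guaranteed on all compact sets is $m-1$. For a random solution, in expectation against each fixed alternative, it is $(1+o(1))\ln m$ (Theorem 6.1).

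In the random statements the alternative is fixed before the draw. Example 2.1 shows that this restriction is unavoidable.

Both ways of treating a cyclic relation come from social choice, where they appear as maximal lotteries [8] and Condorcet winning sets [9]. As in [8], we use the minimax theorem. It leads here to the Caccetta–Häggkvist problem [10], which Chvátal and Szemerédi [11] solved up to an additive constant (see also [12]). To treat all values of $\varepsilon$ at once we need a version with unequal vertex lengths, and we prove one. The case $\kappa(C)=\infty$ uses digraphs constructed in [13] from a theorem of Haight [14].

The paper is organized as follows. Section 2 introduces a monotone variant of $C^{(1)\varepsilon}$ and estimates sums of arbitrary length. Section 3 proves the theorem on digraphs. Sections 4 and 5 treat random solutions and finite families, respectively. Section 6 concerns finitely many criteria, and shows that an exact form of our estimate is equivalent to the Caccetta–Häggkvist conjecture.

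Throughout, $X$ is a real normed space, $C\ne\{0\}$ is a closed convex pointed cone in $X$, and $S_C$ is the set of its unit vectors. We write $x\le y$ for $y-x\in C$, and $\operatorname{Min}A$ for the set of efficient (minimal) points of $A$. A *lottery* on $A$ is a Borel probability measure $\mu$ on $A$, and $\mu(U)$ means $\mu(U\cap A)$. The conjugate exponent of $q\in[1,\infty]$ is $q'$. Digraphs are finite and nonempty, and all walks and cycles are directed.

## 2. A Monotone Enlargement and Its General Properties

We use the following standard facts (see [3, Lemma 2.1 and Proposition 3.1]). The cone $C$ is well-based, that is, has a bounded base, iff some $x^*\in X^*$ has a positive infimum on $S_C$. It is normal iff there is $\alpha>0$ with $\alpha\|x\|\le\|y\|$ whenever $0\le x\le y$, and this holds iff $\inf\{\|x+y\|\mid x,y\in S_C\}>0$. For a normal cone we put $N=1+2/\alpha$.

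**Definition 2.1.** The *loss* and the *gain* of $u\in X$ are $\lambda(u)=d(u,C)$ and $\gamma(u)=d(u,-C)=\lambda(-u)$. For $\varepsilon>0$, let
$$C^{[\varepsilon]}=\{u\in X\mid\lambda(u)<\varepsilon\gamma(u)\}.$$

Both functions are sublinear and bounded above by the norm. The gain is increasing, the loss is decreasing, and $\gamma>0$ on $C\setminus\{0\}$. In a normed lattice, $\gamma(u)=\|u^+\|$ and $\lambda(u)=\|u^-\|$. For the maximum norm on $\mathbb R^m$, the ratio $\gamma(x-a)/\lambda(x-a)$ is Geoffrion's trade-off for replacing $x$ by $a$.

**Proposition 2.1.** *(i) The set $C^{[\varepsilon]}$ is open, $C^{[\varepsilon]}+C\subset C^{[\varepsilon]}$, and $C\setminus\{0\}\subset C^{[\varepsilon]}\subset C^{(1)\varepsilon}\setminus\{0\}$.*

*(ii) If $C$ is normal, then $\|u\|\le N\max\{\gamma(u),\lambda(u)\}$ for all $u$, and $C^{(1)\varepsilon}\setminus\{0\}\subset C^{[\theta]}$ whenever $N\varepsilon<\min\{\theta,1\}$.*

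*(iii) If $C$ is not normal, then every $C^{(1)\varepsilon}$ contains a line through $0$.*

*Proof.* Item (i) follows from the properties just listed.

(ii) Write $u=c+e=-c'+e'$ with $c,c'\in C$. Then $0\le c\le e'-e$, so $\|u\|\le\alpha^{-1}(\|e\|+\|e'\|)+\|e\|$. Taking infima gives the inequality. If $0\ne u\in C^{(1)\varepsilon}$, then $\lambda(u)\le N\varepsilon\max\{\gamma(u),\lambda(u)\}$. The maximum is positive and $N\varepsilon<1$, so it equals $\gamma(u)$. Hence $u\in C^{[\theta]}$.

(iii) Choose $x,y\in S_C$ with $\|x+y\|\le\varepsilon$. Then $d(-x,C)\le\varepsilon$, so $\mathbb Rx\subset C^{(1)\varepsilon}$. □

The next condition is modeled on the lower estimates for Banach lattices [15, Section 1.f].

**Definition 2.2.** Let $1\le q<\infty$. The cone $C$ satisfies a *lower $q$-estimate* with constant $M$ if $(\sum\|c_i\|^q)^{1/q}\le M\|\sum c_i\|$ for every finite family in $C$.

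Such a cone is normal, and every well-based cone satisfies a lower $1$-estimate. A normal cone in a space of cotype $q<\infty$ satisfies a lower $q$-estimate, because $\|\sum\pm c_i\|\le2\alpha^{-1}\|\sum c_i\|$.

**Proposition 2.2.** *The inequality*
$$\big\|(\gamma(u_i))_i\big\|_q\le K\Big(\Big\|\sum_i u_i\Big\|+\sum_i\lambda(u_i)\Big)\tag{2.1}$$
*holds for all finite families in $X$ in each of the following cases:*

*(i) $C$ is arbitrary, $q=\infty$ and $K=1$;*

*(ii) $C$ is the positive cone of an $L^q$ space, $q<\infty$ and $K=1$;*

*(iii) $C$ satisfies a lower $q$-estimate with constant $M$, and $K=M+1$. In this case $\gamma(u_i)$ can be replaced by $\|u_i\|$.*

*Proof.* For (i), sublinearity gives $\gamma(u_j)\le\gamma(\sum_i u_i)+\sum_{i\ne j}\lambda(u_i)$. For (ii), use $\sum\|u_i^+\|^q\le\|\sum u_i^+\|^q$ and $\sum u_i^+=\sum u_i+\sum u_i^-$. For (iii), write $u_i=c_i+e_i$ with $c_i\in C$. Then
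$$\Big(\sum\|u_i\|^q\Big)^{1/q}\le M\Big\|\sum c_i\Big\|+\sum\|e_i\|\le M\Big\|\sum u_i\Big\|+(M+1)\sum\|e_i\|,$$
and we take infima. □

**Example 2.1.** Let $C$ be the positive cone of $L^q[0,1]$, $1<q<\infty$. The points $x_t=\mathbf 1_{[0,t]}-t\mathbf 1$, $0\le t\le1$, form a compact closed curve $A$. We read $t$ modulo $1$. For $0<s<1$, the difference $x_{t+s}-x_t$ has gain $(1-s)s^{1/q}$ and loss $s(1-s)^{1/q}$. It therefore belongs to $C^{[\varepsilon]}$ exactly when $s<\varepsilon^{q'}/(1+\varepsilon^{q'})$.

Thus every point of $A$ is efficient and none is super efficient. Moreover, averaging over $t$ shows that every lottery $\mu$ on $A$ satisfies
$$\sup_{a\in A}\mu(a+C^{[\varepsilon]})\ge\frac{\varepsilon^{q'}}{1+\varepsilon^{q'}}.\tag{2.2}$$

## 3. Short Cycles in Weighted Digraphs

In this section loops are allowed, and $\operatorname{Out}(u)$ denotes the set of out-neighbors of a vertex $u$.

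**Definition 3.1.** A *$(\delta,g)$-system*, where $\delta\ge0$ and $g>0$, is a digraph with vertex set $V$, weights $w_v\ge0$ and lengths $\ell_v\ge0$, such that $w(\operatorname{Out}(u))\ge\delta$ for all $u\in V$ and the vertices of every cycle have total length at least $g$. For $S\subset V$, put $\operatorname{vol}S=\sum_{v\in S}w_v\ell_v$.

We bound $\operatorname{vol}V$ from below by induction on $|V|$. The next lemma is the inductive step. The rerouting through one vertex in its proof is a device of Chvátal and Szemerédi [11].

**Lemma 3.1.** *Consider a $(\delta,g)$-system with $\delta>0$ and lengths at most $\eta$. Let $\Phi:(0,\infty)\to(0,\infty)$ be such that every $(\delta',g')$-system with fewer vertices and lengths at most $\eta$ has volume at least $\delta'\Phi(g')$. If $r>0$ and $r+2\eta<g$, then*
$$\operatorname{vol}V\ge\delta\Big[\Phi(g-r-2\eta)+\Phi(g)\big(1-e^{-r/\Phi(g)}\big)\Big].\tag{3.1}$$

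*Proof.* Let $D(u,v)$ be the least total length of the inner vertices of a walk from $u$ to $v$ with at least one arc, and let $D(u,v)=\infty$ if there is no such walk. A closed walk contains a cycle, so $D(u,u)+\ell_u\ge g$.

Fix $u$. For $0\le t\le r$, put
$$S_t=\{v\mid D(u,v)+\ell_v\le t\},\qquad F_t=\{v\mid D(u,v)\le t<D(u,v)+\ell_v\},$$
and $f(t)=\int_0^tw(F_s)\,ds$. Then
$$\operatorname{vol}S_t\le f(t)\le\operatorname{vol}\{v\mid D(u,v)\le t\}.$$
We have $u\notin S_t$, and all out-neighbors of the vertices in $S_t\cup\{u\}$ lie in $S_t\cup F_t$. If $w(F_t)<\delta$, then $S_t$ is nonempty and induces a $(\delta-w(F_t),g)$-system with fewer vertices. Hence
$$f(t)\ge(\delta-w(F_t))\Phi(g).$$
This also holds trivially when $w(F_t)\ge\delta$. So $f'\ge\delta-f/\Phi(g)$ almost everywhere, and integration gives
$$\operatorname{vol}\{v\mid D(u,v)\le r\}\ge f(r)\ge b:=\delta\Phi(g)\big(1-e^{-r/\Phi(g)}\big).$$
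In particular, $\operatorname{vol}V>0$. Multiply by $w_u\ell_u$, sum over $u$ and exchange the sums. We obtain a vertex $z$ such that $U=\{u\mid D(u,z)\le r\}$ has volume at least $b$.

Now give every vertex of $U$ the length $0$ and the new out-neighborhood $\operatorname{Out}(z)$. All in-neighbors of $z$ were in $U$, and $z\notin\operatorname{Out}(z)$ because $\ell_z<g$. So no arc enters $z$ any more, and we delete $z$. The remaining digraph is nonempty, and each of its out-neighborhoods has weight at least $\delta$.

A cycle of the new digraph that avoids $U$ is an old cycle with unchanged length. Any other cycle has a segment $v_0,\dots,v_k$, $k\ge1$, with $v_0,v_k\in U$ (possibly equal) and $v_1,\dots,v_{k-1}\notin U$. Then $z,v_1,\dots,v_k$ is an old walk. Closing it by a shortest walk from $v_k$ to $z$ gives, in the old lengths,
$$g\le\ell_z+\sum_{i=1}^{k-1}\ell_{v_i}+\ell_{v_k}+r.$$
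The lengths of $v_1,\dots,v_{k-1}$ are unchanged, so the new cycle has length at least $g-r-2\eta$.

We have built a $(\delta,g-r-2\eta)$-system with fewer vertices and volume at most $\operatorname{vol}V-b$. This proves (3.1). □

**Theorem 3.1.** *Every $(\delta,g)$-system satisfies $\operatorname{vol}V\ge\delta g/5$. If all lengths are at most $\eta$, where $\eta>0$, then also*
$$\operatorname{vol}V\ge\delta\big(g-9\sqrt{g\eta}\big).\tag{3.2}$$

*Proof.* We may assume $\delta>0$, and we prove each assertion by induction on $|V|$. If $V=\{v\}$, there is a loop, so $w_v\ge\delta$ and $\ell_v\ge g$, and both assertions hold.

For the first assertion, suppose that some $\ell_v\ge g/5$. If $w_v\ge\delta$, we are done. Otherwise, deleting $v$ leaves a $(\delta-w_v,g)$-system, and
$$\operatorname{vol}V\ge w_vg/5+(\delta-w_v)g/5=\delta g/5.$$
If there is no such $v$, apply Lemma 3.1 with $\eta=g/5$, $\Phi(s)=s/5$ and $r=2g/5$. It gives
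$$\operatorname{vol}V\ge\frac{\delta g}5\Big(\frac15+1-e^{-2}\Big)>\frac{\delta g}5.$$

For the second assertion, fix $\eta$ and put $\Phi(s)=\max\{s/5,\ s-9\sqrt{s\eta}\}$. We show that $\operatorname{vol}V\ge\delta\Phi(g)$. If $\Phi(g)=g/5$, this is the first assertion. Otherwise $\sqrt{\eta/g}<4/45$, so $r=\sqrt{g\eta}$ satisfies $r+2\eta<g$. Since $1-e^{-x}\ge x-x^2/2$ for $x\ge0$ and $\Phi(g)\ge g/5$,
$$\Phi(g)\big(1-e^{-r/\Phi(g)}\big)\ge r-\tfrac52\eta.$$
Since $\sqrt{g-r-2\eta}\le\sqrt g-r/(2\sqrt g)$,
$$\Phi(g-r-2\eta)\ge\Phi(g)-r-2\eta+\tfrac92\eta.$$
The two right-hand sides add up to $\Phi(g)$, and Lemma 3.1 completes the induction. □

**Remark 3.1.** For equal lengths, sharper forms of (3.2) are in [11, 12]. With another absolute constant, the first assertion follows from Alon's theorem on disjoint cycles [16] by splitting vertices into copies. In the same way, the recent work on the Bermond–Thomassen conjecture [17, 18] would replace $5$ by $2$ here and below; we do not use it. A factor $2$ is unavoidable in theorems on disjoint cycles, whereas (3.2) has the optimal leading constant $1$.

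## 4. Random Proper Solutions Under Normality Condition

A *chain* with levels $\varepsilon_1,\dots,\varepsilon_n$, $n\ge1$, is a sequence $x_0,\dots,x_n$ with $x_{i-1}-x_i\in C^{[\varepsilon_i]}$ for all $i$. It is *closed* if $x_n=x_0$.

In this section $A$ is nonempty and compact, $\bar x\in A$ and $\rho\in(0,\infty]$. We put
$$A_\rho=\{x\in A\mid\gamma(x-\bar x)\le\rho\}.$$
Thus $A_\infty=A$.

**Lemma 4.1.** *The set $\operatorname{Min}A$ is Borel, and there is a Borel map $s:A\to\operatorname{Min}A$ with $s(x)\le x$ for all $x$.*

*Proof.* The set $A\setminus\operatorname{Min}A$ is the union of the closed sets $\{x\in A\mid\exists y\in A,\ y\le x,\ \|x-y\|\ge1/n\}$.

Let $(a_n)$ be dense in $A$, and put $f(y)=\sum2^{-n}\gamma(y-a_n)$. This function is continuous and increasing. It is strictly increasing on $A$: if $y\le y'$ and $y\ne y'$, then $\gamma(y-a_n)<\gamma(y'-a_n)$ for $a_n$ close to $y$. So the minimizers of $f$ on $A\cap(x-C)$ are efficient. The multifunction $x\mapsto A\cap(x-C)$ has nonempty values and a compact graph. By the measurable maximum theorem [19, Theorem 18.19], a continuous function has a Borel selection of minimizers over such a multifunction. □

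**Proposition 4.1.** *Let $E\subset(0,\infty)$, $\varphi:E\to[0,\infty)$ and $g>0$. Suppose that $\sum\varphi(\varepsilon_i)\ge g$ for every chain in $A$ with levels in $E$ that is closed or leads from $\bar x$ to a point outside $A_\rho$. Take $h=g/5$ or, if $\varphi\le\eta$ with $0<\eta<g/81$, take $h=g-9\sqrt{g\eta}$. Then there is a lottery $\mu$ concentrated on $A_\rho\cap\operatorname{Min}A$ such that*
$$\mu(a+C^{[\varepsilon]})\le\varphi(\varepsilon)/h,\quad\forall a\in A,\ \forall\varepsilon\in E.\tag{4.1}$$

*Proof.* Let $V$ be a finite nonempty set of pairs $v=(a_v,\varepsilon_v)\in A\times E$. Put $b_v=a_v$ if $a_v\in A_\rho$, and $b_v=\bar x$ otherwise. Define $\ell_v=\varphi(\varepsilon_v)$, and draw an arc $u\to v$ when $b_u-a_v\in C^{[\varepsilon_v]}$.

If all points $a_v$ along a cycle lie in $A_\rho$, they form a closed chain. Otherwise, follow the cycle from a vertex $v_0$ with $a_{v_0}\notin A_\rho$ to the next such vertex $v_k$, possibly $v_0$ itself. Then $\bar x,a_{v_1},\dots,a_{v_k}$ is a chain that ends outside $A_\rho$. In both cases the cycle has length at least $g$.

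By Theorem 3.1, every probability vector $w$ on $V$ satisfies
$$\min_{u\in V}\sum_{v\in V}w_v\big(\mathbf 1_{u\to v}-\ell_v/h\big)\le0.$$
The minimax theorem gives a probability vector $p$ with $\sum_{u:\,u\to v}p_u\le\ell_v/h$ for every $v$. So the lottery that chooses $b_u$ with probability $p_u$ satisfies (4.1) for the pairs in $V$.

The lotteries on $A_\rho$ form a weak\* compact set. Each inequality in (4.1) defines a closed subset of it, because $a+C^{[\varepsilon]}$ is open. We have proved the finite intersection property, so some lottery $\nu$ on $A_\rho$ satisfies all these inequalities.

Let $\mu$ be the image of $\nu$ under the map $s$ of Lemma 4.1. We have $s(A_\rho)\subset A_\rho\cap\operatorname{Min}A$. By Proposition 2.1(i), $s(x)\in a+C^{[\varepsilon]}$ implies $x\in a+C^{[\varepsilon]}$. Hence $\mu$ satisfies (4.1). □

**Theorem 4.1.** *Suppose that (2.1) holds for some $q\in(1,\infty]$ and $K>0$, as it does for every $C$ with $q=\infty$ and $K=1$. Let $A$ be compact, $\bar x\in A$, $\rho\in(0,\infty]$ and $K_\rho=K(1+\rho^{-1}\operatorname{diam}A)$.*

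*(i) There is a lottery $\mu$ concentrated on $A_\rho\cap\operatorname{Min}A$ such that*
$$\mu(a+C^{[\varepsilon]})\le5(K_\rho\varepsilon)^{q'},\quad\forall a\in A,\ \forall\varepsilon>0.$$

*(ii) For each $\eta\in(0,1/81)$, there is a lottery concentrated on the same set for which this holds with $(1-9\sqrt\eta)^{-1}$ in place of $5$, for all $a\in A$ and all $\varepsilon$ with $(K_\rho\varepsilon)^{q'}\le\eta$.*

*Proof.* For a chain in $A$, put $u_i=x_{i-1}-x_i$ and $\Lambda=\sum\lambda(u_i)$. Hölder's inequality and (2.1) give
$$\Lambda\le\sum\varepsilon_i\gamma(u_i)\le K\|(\varepsilon_i)_i\|_{q'}\big(\|x_0-x_n\|+\Lambda\big).$$
If the chain is closed, then $\Lambda>0$ by (2.1), since all $\gamma(u_i)>0$. If it leads from $\bar x$ to a point outside $A_\rho$, then
$$\Lambda\ge\lambda(\bar x-x_n)=\gamma(x_n-\bar x)>\rho,$$
so $\|x_0-x_n\|\le\Lambda\rho^{-1}\operatorname{diam}A$. In both cases, division by $\Lambda$ yields $\sum(K_\rho\varepsilon_i)^{q'}\ge1$.

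Apply Proposition 4.1 with $g=1$ and $\varphi(\varepsilon)=(K_\rho\varepsilon)^{q'}$. Take $E=(0,\infty)$ for (i), and $E=\{\varepsilon>0\mid\varphi(\varepsilon)\le\eta\}$ for (ii). □

**Remark 4.1.** In $L^q[0,1]$, $1<q<\infty$, we have $K_\infty=1$. By (2.2), the exponent $q'$ is optimal, and so is the constant in (ii) as $\eta\to0$.

We now return to the conic neighborhoods.

**Theorem 4.2.** *The following assertions are equivalent:*

*(i) $C$ is normal;*

*(ii) there is $K>0$ such that every nonempty compact set $A$ has a lottery $\mu$ concentrated on $\operatorname{Min}A$ with*
$$\mu\{x\mid a\ \varepsilon\text{-dominates }x\}\le K\varepsilon,\quad\forall a\in A,\ \forall\varepsilon>0;\tag{4.2}$$

*(iii) there is $\varepsilon>0$ such that every nonempty compact convex set $A$ has a lottery $\mu$ with $\mu\{x\mid a\ \varepsilon\text{-dominates }x\}<1$ for all $a\in A$.*

*If they hold, one can take $K=5N$. Moreover, for every compact $A$, every $\bar x\in\operatorname{Min}A$ and every neighborhood $W$ of $\bar x$, some lottery concentrated on $W\cap\operatorname{Min}A$ satisfies (4.2), with a constant depending also on $A$, $\bar x$ and $W$.*

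*Proof.* Let $C$ be normal, and take $\mu$ from Theorem 4.1(i) with $q=\infty$. By Proposition 2.1(ii), letting $\theta$ decrease to $N\varepsilon$, we obtain (4.2) with the constant $5N(1+\rho^{-1}\operatorname{diam}A)$ when $N\varepsilon<1$. For $N\varepsilon\ge1$ this bound is trivial. The choice $\rho=\infty$ gives (ii).

If $\bar x$ is efficient, the compact sets $A_\rho$ decrease to $A\cap(\bar x-C)=\{\bar x\}$ as $\rho\to0$. So $A_\rho\subset W$ for small $\rho$, which proves the last statement.

Clearly (ii) implies (iii). If $C$ is not normal and $\varepsilon>0$, let $A$ be a nondegenerate segment of the line in Proposition 2.1(iii). Each of its points $\varepsilon$-dominates all the others, and every lottery gives mass zero to some point. So (iii) fails. □

**Remark 4.2.** The lottery in (4.2) does not depend on $\varepsilon$. It also serves for every variable ordering structure whose cones lie in $C^{(1)\varepsilon}$, even if that structure is unknown.

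At a single level, the best possible probability is governed by the sums of elements of the enlargement. Put
$$\pi_C(\varepsilon)=\sup_A\ \inf_\mu\ \sup_{a\in A}\mu(a+C^{[\varepsilon]}),$$
where $A$ runs over the nonempty compact sets and $\mu$ over the lotteries on $A$. Let $n(\varepsilon)$ be the least positive number of elements of $C^{[\varepsilon]}$ with sum zero, repetitions allowed, and let $n(\varepsilon)=\infty$ if there is no such sum.

**Proposition 4.2.** *We have $n(\varepsilon)>1+1/\varepsilon$. If $n(\varepsilon)=\infty$, then $\pi_C(\varepsilon)=0$. If $81<n=n(\varepsilon)<\infty$, then*
$$\frac1n\le\pi_C(\varepsilon)\le\frac1{n-9\sqrt n}.$$

*Proof.* Let $u_1+\dots+u_n=0$ with $u_i\in C^{[\varepsilon]}$, and let $u_j$ have the largest gain. Then $n\ge2$ and
$$\gamma(u_j)\le\sum_{i\ne j}\lambda(u_i)<(n-1)\varepsilon\gamma(u_j).$$
This proves the first assertion. The partial sums form a set $A$ of at most $n$ points, each lying in $a+C^{[\varepsilon]}$ for some $a\in A$. Every lottery gives one of them mass at least $1/n$.

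For the upper bounds, use Proposition 4.1 with $\rho=\infty$, $E=\{\varepsilon\}$, $\varphi=\eta=1$ and any finite $g\le n(\varepsilon)$. □

## 5. Finite Families of Jointly Proper Solutions

Under a lower estimate, finitely many points can replace the lottery at a given level, and compactness is no longer needed.

**Theorem 5.1.** *Suppose that $C$ satisfies a lower $q$-estimate with constant $M$, where $1\le q<\infty$. There is $c=c(q,M)\in(0,1)$ with the following property. If $A$ is nonempty, complete and bounded, $k\ge1$ and $\varepsilon=ck^{-1/q'}$, then there are $y_1,\dots,y_k\in\operatorname{Min}A$, not necessarily distinct, such that each $a\in A$ satisfies $y_i-a\in C^{[\varepsilon]}$ for at most one index $i$.*

*Proof.* Put
$$K=M+1,\quad\beta=(8K)^q,\quad\beta_1=2^{q+1}(2\beta+1),\quad Q=\beta_1k^{1/q'},\quad\varepsilon=\frac1{2KQ},$$
and $\Gamma(x)=A\cap(x-C^{[\varepsilon]})$. We need $k$ efficient points whose sets $\Gamma$ are pairwise disjoint.

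By the lower estimate and boundedness, every decreasing sequence in $A$ is Cauchy. Hence every nonempty totally ordered subset of $A$, directed downwards, is a Cauchy net, and converges to a lower bound in $A$. By Zorn's lemma, every $x\in A$ lies above an efficient point $y$, and then $\Gamma(y)\subset\Gamma(x)$. So we may disregard efficiency.

If some $\Gamma(x)$ is empty, take $x$ repeated $k$ times. Otherwise,
$$r(x)=\sup\{\|x-a\|\mid a\in\Gamma(x)\}$$
is finite and positive on $A$. It is lower semicontinuous because $C^{[\varepsilon]}$ is open. Choose a sequence in $A$ with $x_{i+1}\in\Gamma(x_i)$ and $r_i:=\|x_i-x_{i+1}\|\ge r(x_i)/2$.

Call a block of indices $[i,j)$ *light* if $\sum_{i\le l<j}r_l\le Q(\sum_{i\le l<j}r_l^q)^{1/q}$. Since $\lambda(x_l-x_{l+1})\le\varepsilon r_l$ and $K\varepsilon Q=1/2$, Proposition 2.2(iii) shows that a light block satisfies
$$\Big(\sum_{i\le l<j}r_l^q\Big)^{1/q}\le2K\|x_i-x_j\|.\tag{5.1}$$
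If all blocks were light, we would have $\sum_l r_l\le2KQ\operatorname{diam}A$. The sequence would converge to some $x\in A$ with $r(x)\le\liminf2r_i=0$, which is impossible. So there is a shortest block that is not light. After renumbering, it is $[0,n)$.

Put $\tau_i=\sum_{0\le l<i}r_l^q$ and
$$I_i=[\tau_i-\beta r_i^q,\ \tau_i+\beta r_i^q],\qquad0\le i<n.$$
Suppose that $i<j<n$ and $\Gamma(x_i)$ meets $\Gamma(x_j)$. Then $\|x_i-x_j\|\le4\max\{r_i,r_j\}$. The block $[i,j)$ is light, so (5.1) gives $\tau_j-\tau_i\le\beta\max\{r_i^q,r_j^q\}$. Hence $I_i$ meets $I_j$. It therefore suffices to find $k$ pairwise disjoint intervals $I_i$.

Suppose there are none. Repeatedly choose the smallest remaining right endpoint and remove the intervals containing it. This splits the indices into fewer than $k$ groups, and the intervals of each group have a common point.

Consider a group with common point $\tau$, and let $R$ be its largest $r_i$. For its indices with $s/2<r_i\le s$, the disjoint intervals $[\tau_i,\tau_{i+1})$ have length greater than $(s/2)^q$ and lie in $[\tau-\beta s^q,\tau+(\beta+1)s^q]$. So there are at most $2^q(2\beta+1)$ such indices. Taking $s=R,R/2,R/4,\dots$, we see that the $r_i$ of the group add up to at most $\beta_1R$.

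Summing over the groups and applying Hölder's inequality, we obtain
$$\sum_{i<n}r_i\le\beta_1k^{1/q'}\Big(\sum_{i<n}r_i^q\Big)^{1/q}.$$
Thus $[0,n)$ is light, a contradiction. □

**Remark 5.1.** The order $k^{-1/q'}$ is optimal for $q>1$. In Example 2.1 the sets $\Gamma(x)$ are arcs of parameter length $\varepsilon^{q'}/(1+\varepsilon^{q'})$, so at most $1+\varepsilon^{-q'}$ of them are pairwise disjoint.

The converse requires two preparations. The first is a cone version of a standard multiplicativity argument from Banach space theory.

**Lemma 5.1.** *Let $C$ be normal and satisfy no lower $q$-estimate with $q<\infty$. For every $n\ge1$ and $\theta>0$, there is a linear map $J:\mathbb R^n\to X$ such that*
$$\lambda(Ju)\le(1+\theta)\|u^-\|_\infty,\qquad\gamma(Ju)\ge\|u^+\|_\infty-\theta\|u\|_\infty,\qquad\forall u\in\mathbb R^n.$$

*Proof.* Let $\sigma(n)=\inf\{\gamma(c_1+\dots+c_n)\mid c_i\in C,\ \gamma(c_i)\ge1\}$. This sequence is nondecreasing and $\sigma(1)=1$. Grouping terms gives $\sigma(nn')\ge\sigma(n)\sigma(n')$.

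Suppose that some $\sigma(n_0)>1$. Then there are $b,s>0$ with $\sigma(n)\ge bn^s$ for all $n$. For a finite family in $C$, arranged by decreasing gain,
$$bj^s\|c_j\|\le N\sigma(j)\gamma(c_j)\le N\gamma(c_1+\dots+c_j)\le N\Big\|\sum_i c_i\Big\|.$$
This yields a lower $q$-estimate for $q>\max\{1,1/s\}$, contrary to the assumption. Hence $\sigma\equiv1$.

Choose $c_1,\dots,c_n\in C$ with $\gamma(c_i)\ge1$ and $\gamma(\sum c_i)\le1+\theta$, and put $Ju=\sum u_ic_i$. The first inequality follows from $-Ju\le\|u^-\|_\infty\sum c_i$.

By the Hahn–Banach theorem, there are linear functionals $f_i\le\gamma$ with $f_i(c_i)=\gamma(c_i)$. They are nonnegative on $C$, and $\sum_{j\ne i}f_i(c_j)\le\theta$. Thus $\gamma(Ju)\ge f_i(Ju)\ge u_i-\theta\|u\|_\infty$ whenever $u_i\ge0$. This gives the second inequality, which is trivial if $u^+=0$. □

The second preparation is the Fréchet embedding of a digraph. Let $h\ge1$ be an integer, and suppose that every cycle of a digraph on $V$ has more than $h$ arcs. Let $\operatorname{dist}(t,v)$ be the least number of arcs in a walk from $t$ to $v$, and define $z_v\in\mathbb R^V$ by
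$$z_v(t)=\min\{\operatorname{dist}(t,v),h\}.$$
Then $z_v(t)=0$ exactly when $t=v$, and
$$z_v(t)+z_t(v)\ge h\ \text{ if }t\ne v;\qquad z_{v'}\le z_v+\mathbf 1\ \text{ and }\ z_v(v')=h\ \text{ if }v\to v'.\tag{5.2}$$

**Definition 5.1.** Points $x_1,\dots,x_k\in A$ are *jointly $\varepsilon$-proper* if no $a\in A$ $\varepsilon$-dominates all of them. Let $\kappa(C)$ be the least $k$ for which there is $\varepsilon>0$ such that every nonempty compact set has $k$ jointly $\varepsilon$-proper points, repetitions allowed. If there is no such $k$, let $\kappa(C)=\infty$.

**Theorem 5.2.** *We have*
$$\kappa(C)=\begin{cases}1,&\text{if }C\text{ is well-based},\\2,&\text{if }C\text{ is not well-based and satisfies a lower }q\text{-estimate for some }q<\infty,\\\infty,&\text{otherwise.}\end{cases}$$
*The value does not change if the points are required to be efficient, or if only finite-dimensional compact convex sets are considered.*

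*Proof.* Let $C$ be well-based, with $\|x^*\|=1$ and $x^*\ge b>0$ on $S_C$. Then $x^*(u)\ge b\|u\|-(1+b)\lambda(u)$ for all $u$. So $x^*>0$ on $C^{(1)\varepsilon}\setminus\{0\}$ when $\varepsilon<b/(1+b)$. A minimizer of $x^*$ on a compact set is then efficient and not $\varepsilon$-dominated.

If $C$ satisfies a lower estimate, two efficient points suffice, by Theorem 5.1 with $k=2$ and Proposition 2.1(ii).

Let $C$ not be well-based, and fix $\varepsilon>0$. By separation, $0\in\operatorname{cl}\operatorname{conv}S_C$. Choose a convex combination $s=\sum t_is_i$, with $t_i>0$ and $s_i\in S_C$, such that $\|s\|\le\varepsilon/(1+\varepsilon)$. The vectors $u_i=t_i(s_i-s)$ lie in $C^{(1)\varepsilon}\setminus\{0\}$ and have sum zero.

Let $A$ be the closed unit ball of an inner product on their span. For $x\in A\setminus\{0\}$, the numbers $\langle x,u_i\rangle$ have sum zero and are not all zero. For an index with $\langle x,u_i\rangle>0$, we have $x-tu_i\in A$ for small $t>0$. For $x=0$, any index works. So every point of $A$ is $\varepsilon$-dominated, and $\kappa(C)\ge2$.

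If $C$ is not normal, a segment of the line in Proposition 2.1(iii) has no finite jointly $\varepsilon$-proper family.

Finally, let $C$ be normal with no lower estimate, and fix $k$ and $\varepsilon$. Choose an integer $h$ with $\varepsilon(h/3-2)\ge2$. By [13, Theorem 4.4], with arcs reversed, there is a digraph in which every cycle has more than $h$ arcs and every set of at most $2k$ vertices has a common out-neighbor. The polytope $P=\operatorname{conv}\{z_v\mid v\in V\}\subset[0,h]^V$ has two properties.

(a) *For any $y_1,\dots,y_{2k}\in P$, there is $a\in P$ with $a\le y_i+\mathbf 1$ for all $i$.* Indeed, write $y_i=\mathbb E z_{v_i}$ with independent random vertices $v_i$. For each outcome, choose a common out-neighbor $v$ of the $v_i$. By (5.2), $a=\mathbb Ez_v$ works.

(b) *Every $y=\sum p_vz_v\in P$ has a coordinate at least $h/3$.* If some $p_v\ge1/3$, use the coordinate of an out-neighbor of $v$. Otherwise, (5.2) gives
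$$\sum_tp_ty(t)\ge\frac h2\Big(1-\sum_vp_v^2\Big)\ge\frac h3.$$

Given $y_1,\dots,y_k\in P$, choose $t_i$ with $y_i(t_i)\ge h/3$, and apply (a) to $y_1,\dots,y_k,z_{t_1},\dots,z_{t_k}$. Each $u=y_i-a$ then satisfies
$$\|u^-\|_\infty\le1,\qquad u(t_i)\ge h/3-1,\qquad\|u\|_\infty\le h.$$
Take $J$ from Lemma 5.1 with $n=|V|$ and $\theta=1/h$. Then $\lambda(Ju)\le2$ and $\|Ju\|\ge\gamma(Ju)\ge h/3-2$. So $Ja$ $\varepsilon$-dominates every $Jy_i$, and $J(P)$ has no $k$ jointly $\varepsilon$-proper points. □

**Example 5.1.** For the natural cones, $\kappa=1$ in $\ell^1$ and $L^1[0,1]$. We have $\kappa=2$ in $\ell^q$ and $L^q[0,1]$ for $1<q<\infty$, and $\kappa=\infty$ in $c_0$, $\ell^\infty$ and $C[0,1]$. In the last three spaces Theorem 4.2 still applies, but the number of points used by its lotteries cannot be bounded independently of the set.

## 6. Application to Problems with Finitely Many Criteria

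Let $X=\mathbb R^m$, $m\ge2$, with the maximum norm and $C=\mathbb R^m_+$. Geoffrion's trade-off is
$$T(x,a)=\frac{\gamma(x-a)}{\lambda(x-a)}=\frac{\max_i(x_i-a_i)^+}{\max_j(a_j-x_j)^+},$$
with $0/0=0$ and $s/0=\infty$ for $s>0$. Define
$$d_m=\sup_A\ \inf_{x\in A}\ \sup_{a\in A}T(x,a),\qquad r_m=\sup_A\ \inf_\mu\ \sup_{a\in A}\int T(x,a)\,d\mu(x),$$
where $A$ runs over the nonempty compact sets and $\mu$ over the lotteries on $A$. The value of $d_m$ is elementary and is included for comparison. Its upper bound is the weighted sum argument of [5].

**Theorem 6.1.** *We have $d_m=m-1$, whereas*
$$\sum_{j=2}^m\frac1j\le r_m\le\ln m+O\big((\ln m)^{2/3}\big).$$

*Proof.* A minimizer $x$ of the sum of the coordinates satisfies $T(x,a)\le m-1$ for all $a\in A$.

For the lower bounds, let $A=\{z_v\mid v\in\mathbb Z_m\}$, where $z_v(t)\in\{0,\dots,m-1\}$ is the residue of $v-t$. For $1\le j<m$, the vector $z_v-z_{v+j}$ takes exactly the values $m-j$ and $-j$. Hence $T(z_v,z_{v+j})=(m-j)/j$. The case $j=1$ gives $d_m\ge m-1$. Averaging over $a\in A$ gives
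$$r_m\ge\frac1m\sum_{j=1}^{m-1}\frac{m-j}j=\sum_{j=2}^m\frac1j.$$

For the upper bound, let $0<\eta<1/100$ and $E=(0,\eta]$. Put $\varphi(\varepsilon)=\varepsilon$ if $\varepsilon>\eta/m$, and $\varphi(\varepsilon)=0$ otherwise. Consider a closed chain with levels in $E$, steps $u_i$ and total loss $\Lambda$. By Proposition 2.2(i), $0<\gamma(u_i)\le\Lambda$. Also,
$$\sum\gamma(u_i)\le\sum\|u_i^+\|_1=\sum\|u_i^-\|_1\le m\Lambda.$$
Therefore
$$\Lambda\le\sum\varepsilon_i\gamma(u_i)\le\Lambda\sum\varphi(\varepsilon_i)+\eta\Lambda.$$
So Proposition 4.1 applies with $\rho=\infty$, $g=1-\eta$ and $h\ge1-10\sqrt\eta$. Since $T(x,a)>t$ means $x-a\in C^{[1/t]}$, the resulting lottery satisfies
$$\int T(x,a)\,d\mu(x)\le\frac1\eta+\frac1h\int_{1/\eta}^{m/\eta}\frac{dt}t\le\frac1\eta+\frac{\ln m}{1-10\sqrt\eta}.$$
For large $m$, take $\eta=(\ln m)^{-2/3}$. □

By Proposition 4.2, $\pi_C(\varepsilon)\le(1+o(1))\varepsilon$ as $\varepsilon\to0$, uniformly over all cones. We do not know whether the error term can be removed, but we can identify this question exactly. The Caccetta–Häggkvist conjecture [10] states that a simple digraph with $n$ vertices and minimum out-degree at least $r\ge1$ has a cycle with at most $\lceil n/r\rceil$ arcs.

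**Theorem 6.2.** *The following assertions are equivalent:*

*(i) the Caccetta–Häggkvist conjecture holds;*

*(ii) $\pi_C(\varepsilon)\le\varepsilon$ for every $\varepsilon>0$ and every closed convex pointed cone $C\ne\{0\}$ in a normed space;*

*(iii) the inequality in (ii) holds for all cones $\mathbb R^m_+$ with the maximum norm.*

*Proof.* Assume (i). Consider the digraph in the proof of Proposition 4.1, with $\rho=\infty$ and $E=\{\varepsilon\}$. By Proposition 4.2, its closed walks have more than $1+1/\varepsilon$ arcs.

Let $w$ be a positive rational probability vector with common denominator $n$, and replace each vertex $v$ by $nw_v$ copies. The new digraph has minimum out-degree $r=n\min_uw(\operatorname{Out}(u))$. If $r\ge1$, then (i) gives
$$1+1/\varepsilon<\lceil n/r\rceil<1+n/r.$$
Hence $\min_uw(\operatorname{Out}(u))\le\varepsilon$. By continuity, this holds for every probability vector. The minimax and compactness arguments of Proposition 4.1 now give (ii). Clearly (ii) implies (iii).

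Assume (iii). Take a simple digraph with $n$ vertices, minimum out-degree at least $r\ge1$ and shortest cycle length $g$. Form $A=\{z_v\mid v\in V\}$ with $h=g-1$. By (5.2), $z_v-z_{v'}\in C^{[\varepsilon]}$ whenever $v\to v'$ and $\varepsilon>1/h$. So every lottery on $A$ satisfies
$$\sum_{v'}\mu(z_{v'}+C^{[\varepsilon]})\ge r.$$
It follows that $r/n\le\varepsilon$ for all $\varepsilon>1/h$, that is, $r(g-1)\le n$.

Apply this inequality to the digraph on $V\times V$ in which $(u,u')\to(v,v')$ when $u\to v$, or when $u=v$ and $u'\to v'$. Its shortest cycle length is again $g$, and its out-degrees are at least $r(n+1)$. We obtain $r(g-1)\le n^2/(n+1)<n$, and therefore $g\le\lceil n/r\rceil$. □
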